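\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsfonts,amssymb,mathtools}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Vcal}{\mathcal{V}}

\begin{document}
\begin{frontmatter}

\title{A Direct Proof of Controller Elimination in Output Feedback Regret-Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Yan and Scherer on distributionally robust regret-optimal control with affine purified output feedback over a finite horizon $T$. The theorem states that their semidefinite program (SDP) for controller design has the same optimal value as a reduced SDP, whose $T+1$ strict linear matrix inequalities do not contain the controller. The original proof relies on a block triangular extension of the Projection Lemma, which is obtained by recursive use of that lemma. We need neither result. Adapting an idea from the completion of band matrices, we associate with every feasible point of the reduced SDP a causal feedback gain in closed form, and we verify its feasibility by a single congruence transformation. The proof is self-contained and uses only elementary matrix algebra.
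\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

The regret of a controller is the amount by which its cost exceeds that of a benchmark with advance knowledge of the disturbances. In distributionally robust regret-optimal (DRRO) control, the expected regret is minimised against the least favourable distribution in an ambiguity set. For linear systems, quadratic costs and Wasserstein balls, \citet{altaha2023} convert this task into a semidefinite program (SDP), and \citet{hajar2023} study a version with noisy measurements. Later work treats moment-based ambiguity sets \citep{altaha2025} and stagewise independent disturbances with a common unknown law \citep{fiechtner2026}.

\citet{yan2025} derive an SDP for DRRO control with purified output feedback. Their main theorem removes the controller from this SDP, leaving $T+1$ linear matrix inequalities (LMIs) in the remaining variables, where $T$ is the horizon. The difficult step is to show that these LMIs guarantee the existence of a \emph{causal} gain. For this, they cite the block triangular extension \citep{scherer1995,scherer2013} of the Projection Lemma \citep{gahinet1994,iwasaki1994}. The extension is proved by applying the Projection Lemma once for each block column of the gain, each time to an inequality that depends on the columns already found. The Projection Lemma in turn has its own construction, based on basis extensions and block inversions. We know of no other proof of the main theorem in the literature.

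\textit{Summary of contributions:} We prove the theorem in full without either lemma, and without induction, Schur complements or convex duality. The gain is given by the formula
\[
K=-LPZ(RZ)^{-1},
\]
in which $L$ and $R$ are fixed matrices, $P$ is the original LMI matrix at zero gain, and each block column of $Z$ comes from one linear system. Causality holds because $LPZ$ and $RZ$ are block lower triangular. Feasibility holds because one congruence transformation renders the LMI block diagonal. The idea of assembling such a transformation from separate linear systems is taken from the band extension method of \citet{dym1981}; see also \citep{woerdeman1989,vandenberghe2015}. Our contribution is to apply it so that the gain is read off from one linear equation, with no need for the theory of matrix completions (see Remark~\ref{rem:band}).

\textit{Notation:} The set of real symmetric $n\times n$ matrices is $\Sym^n$, and $\col(\cdot)$ stacks its arguments vertically. The symbol $*$ marks blocks determined by symmetry. A basis matrix of a subspace is a matrix whose columns form a basis of it.

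\section{PROBLEM FORMULATION}

This section recalls the setting of \citet{yan2025} and fixes the problem data.

\subsection{System Description}

Stack the signals of the system $x_{t+1}=Ax_t+Bu_t+w_t$, $y_t=Hx_t+v_t$ over the horizon $T$. This gives
\[
x=Fu+Gw,\qquad y=Cx+v,
\]
where $x\in\Real^{N_x}$ is the state trajectory and $w\in\Real^{N_x}$ collects the initial state and the disturbances. The input $u\in\Real^{N_u}$ consists of $T$ blocks of size $n_u$, and $y,v\in\Real^{N_y}$ consist of $T$ blocks of size $n_y$. We set $n:=N_x+N_y$.

\subsection{Controller Parameterisation}

Removing the effect of the input from $y$ yields the purified output $\eta=CGw+v$ \citep{bental2006}. The admissible controllers are
\[
u=K\eta+g,\qquad K\in\Kcal,\quad g\in\Real^{N_u},
\]
where $\Kcal$ is the space of block lower triangular matrices with $T\times T$ blocks of size $n_u\times n_y$.

\subsection{Control Problem}

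Take the cost $x^\top J_xx+u^\top J_uu$ with $J_x\succeq0$ and $J_u\succ0$, and put
\begin{align*}
D&:=J_u+F^\top J_xF,\qquad K^\star:=-D^{-1}F^\top J_xG,\\
E(K)&:=\begin{pmatrix}KCG-K^\star& K\end{pmatrix}.
\end{align*}
Relative to the best noncausal input $K^\star w$, the controller $(K,g)$ has regret $e^\top De$ with $e=E(K)\col(w,v)+g$. The DRRO problem is to minimise the largest expected regret over all laws of $\col(w,v)$ in a 2-Wasserstein ball of radius $r$. The centre of this ball has mean $\mu_0\in\Real^n$ and covariance $\Sigma_0=\Lambda\Lambda^\top$, with $\Lambda\in\Real^{n\times n}$.

\section{DISTRIBUTIONALLY ROBUST REGRET-OPTIMAL CONTROL}

We first state the design SDP. We then remove its variables $g$ and $\beta$ in Section~\ref{sec:g} and the gain $K$ in Section~\ref{sec:K}.

\subsection{SDP Reformulation}

Define
\begin{align*}
f(\gamma,X)&:=\gamma\bigl(r^2-\Tr(\Sigma_0)\bigr)+\Tr(X),\\
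Q(\gamma,X,K)&:=\begin{pmatrix}X&*&*\\ \gamma\Lambda&\gamma I&*\\ 0&E(K)&D^{-1}\end{pmatrix}\in\Sym^{2n+N_u}.
\end{align*}
The design SDP has the variables $K\in\Kcal$, $g\in\Real^{N_u}$, $\gamma\geq0$, $\beta\in\Real$ and $X\in\Sym^n$, and it reads
\begin{subequations}\label{eq:sdp}
\begin{align}
\inf\ \ & f(\gamma,X)+\beta-\gamma\|\mu_0\|^2\\
\text{s.t. }\ & M:=\begin{pmatrix}\gamma I&*\\E(K)&D^{-1}\end{pmatrix}\succ0,\label{eq:lmi1}\\
& Q(\gamma,X,K)\succeq0,\label{eq:lmi2}\\
& \begin{pmatrix}\beta&*&*\\ \gamma\mu_0&\gamma I&*\\ -g&E(K)&D^{-1}\end{pmatrix}\succeq0.\label{eq:lmi3}
\end{align}
\end{subequations}
\citet[\S4.1]{yan2025} show that \eqref{eq:sdp} is equivalent to the DRRO problem if $r>0$, $K^\star\neq0$, the ball consists of laws on $\Real^n$ with finite second moments, and its centre is absolutely continuous. Their main theorem is a statement about \eqref{eq:sdp} itself, and the proof below uses neither this equivalence nor these assumptions.

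\subsection{Elimination of $g$ and $\beta$}\label{sec:g}

The first step is routine. Its content, including the choice of $g$ and $\beta$, is due to \citet[\S\S4.2--4.3]{yan2025}.

\begin{lem}\label{lem:g}
Problem \eqref{eq:sdp} has the optimal value
\begin{equation}\label{eq:mid}
\inf_{\gamma\geq0,\,X\in\Sym^n,\,K\in\Kcal}\{f(\gamma,X)\mid Q(\gamma,X,K)\succ0\}.
\end{equation}
Each feasible point of \eqref{eq:mid} extends to one of \eqref{eq:sdp} with the same objective value by setting
\begin{equation}\label{eq:gbeta}
g=-E(K)\mu_0,\qquad \beta=\gamma\|\mu_0\|^2.
\end{equation}
\end{lem}
\begin{pf}
If $Q(\gamma,X,K)\succ0$, then its principal submatrix $M$ is positive definite. With \eqref{eq:gbeta}, the matrix in \eqref{eq:lmi3} equals $S^\top MS\succeq0$ for $S=\bigl(\begin{smallmatrix}\mu_0&I&0\\0&0&I\end{smallmatrix}\bigr)$. This proves the second claim.

Conversely, take a feasible point of \eqref{eq:sdp}. Evaluating \eqref{eq:lmi3} at $\col(1,-\mu_0,0)$ gives $\beta\geq\gamma\|\mu_0\|^2$, so the objective value is at least $f(\gamma,X)$. For $\epsilon>0$, the quadratic form of $Q(\gamma,X+\epsilon I,K)$ is positive at every nonzero vector. This follows from \eqref{eq:lmi2} if the first block of the vector is nonzero, and from \eqref{eq:lmi1} otherwise. Hence \eqref{eq:mid} is at most $f(\gamma,X)+n\epsilon$, and we let $\epsilon\to0$.
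\end{pf}

\subsection{Elimination of $K$}\label{sec:K}

Introduce the matrices
\[
L:=\begin{pmatrix}0_{N_u\times2n}&I\end{pmatrix},\quad
R:=\begin{pmatrix}0_{N_y\times n}&CG&I&0_{N_y\times N_u}\end{pmatrix},
\]
which satisfy $LL^\top=I$ and $RL^\top=0$. For $P=Q(\gamma,X,0)$, the matrix $Q(\gamma,X,K)$ equals
\[
P_K:=P+L^\top KR+R^\top K^\top L.
\]
Let $L_1,\ldots,L_T$ and $R_1,\ldots,R_T$ be the block rows of $L$ and $R$, of heights $n_u$ and $n_y$, respectively. For $i=1,\ldots,T+1$, let $B_i$ be any basis matrix of
\[
\Vcal_i:=\{z\mid R_jz=0\text{ for }j<i,\ \ L_jz=0\text{ for }j\geq i\},
\]
where $j$ ranges over $1,\ldots,T$. These are the subspaces of \citet{yan2025}, whose $\bar R_i$ and $\bar L_i$ are our $R_i$ and $\col(L_i,\ldots,L_T)$.

\begin{lem}\label{lem:K}
Let $P\in\Sym^{2n+N_u}$. Some $K\in\Kcal$ satisfies $P_K\succ0$ if and only if $B_i^\top PB_i\succ0$ for $i=1,\ldots,T+1$. In that case, one such gain is
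\begin{equation}\label{eq:gain}
K=-LPZ(RZ)^{-1},
\end{equation}
where $Z:=(Z_1\ \cdots\ Z_T)$ and $Z_i:=B_i(B_i^\top PB_i)^{-1}B_i^\top R_i^\top$.
\end{lem}
\begin{pf}
Let $K\in\Kcal$ and $z,z'\in\Vcal_i$. The first $i-1$ blocks of $KRz'$ vanish, and so do all the other blocks of $Lz$. Thus $(Lz)^\top KRz'=0$, and by symmetry
\begin{equation}\label{eq:agree}
z^\top P_Kz'=z^\top Pz'\qquad\text{for all }z,z'\in\Vcal_i.
\end{equation}
This proves necessity.

Now let all $B_i^\top PB_i$ be positive definite. By definition, the columns of $Z_i$ lie in $\Vcal_i$, and
\begin{equation}\label{eq:rep}
z^\top PZ_i=(R_iz)^\top\qquad\text{for all }z\in\Vcal_i.
\end{equation}
The identity block in $R$ shows that $R_i$ maps $\Vcal_i$ onto $\Real^{n_y}$. So $R_iB_i$ has full row rank, and $Z_i^\top PZ_i=R_iZ_i\succ0$.

\emph{Causality.} Let $j<i$. Then $R_jZ_i=0$. The columns of $L_j^\top$ lie in $\Vcal_i\cap\ker(R)$, so \eqref{eq:rep} also gives $L_jPZ_i=0$. Hence $RZ$ and $LPZ$ are block lower triangular, and the diagonal blocks of $RZ$ are invertible. Therefore \eqref{eq:gain} defines a matrix $K\in\Kcal$, and it satisfies
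\begin{equation}\label{eq:kill}
LP_KZ=LPZ+KRZ=0.
\end{equation}

\emph{Positivity.} Let $i\leq T$ and suppose $R_1z=\cdots=R_iz=0$. The vector $z':=z-L^\top Lz$ has $Lz'=0$ and $Rz'=Rz$, so it lies in $\Vcal_i$. Applying \eqref{eq:kill}, \eqref{eq:agree} and \eqref{eq:rep} in this order, we get
\[
z^\top P_KZ_i=z'^\top P_KZ_i=z'^\top PZ_i=(R_iz')^\top=0.
\]
Every column of $Z_{i+1},\ldots,Z_T$ and of $B_{T+1}$ is such a vector $z$. With $W:=(Z\ \ B_{T+1})$, and using \eqref{eq:agree} for the diagonal blocks, we conclude that
\[
W^\top P_KW=\diag\bigl(R_1Z_1,\ldots,R_TZ_T,\,B_{T+1}^\top PB_{T+1}\bigr)\succ0.
\]
The matrix $W$ is square, since $Z$ has $N_y$ columns and $\Vcal_{T+1}=\ker(R)$ has codimension $N_y$. The last inequality thus forces $W$ to be invertible and $P_K$ to be positive definite.
\end{pf}

The theorem of \citet[\S4.3]{yan2025} follows at once, together with an explicit controller.

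\begin{thm}\label{thm:main}
Problem \eqref{eq:sdp} has the same optimal value as
\begin{equation}\label{eq:final}
\begin{aligned}
\inf_{\gamma\geq0,\,X\in\Sym^n}\ &\gamma\bigl(r^2-\Tr(\Sigma_0)\bigr)+\Tr(X)\\
\text{s.t. }\ &B_i^\top Q(\gamma,X,0)B_i\succ0,\quad i=1,\ldots,T+1.
\end{aligned}
\end{equation}
Moreover, if $(\gamma,X)$ is feasible for \eqref{eq:final}, then \eqref{eq:gain} with $P=Q(\gamma,X,0)$ and \eqref{eq:gbeta} extend it to a feasible point of \eqref{eq:sdp} with the same objective value.
\end{thm}
\begin{pf}
By Lemma~\ref{lem:K}, a pair $(\gamma,X)$ is feasible for \eqref{eq:final} exactly when $(\gamma,X,K)$ is feasible for \eqref{eq:mid} for some $K\in\Kcal$, and \eqref{eq:gain} supplies such a $K$. Both problems have the objective $f$. Lemma~\ref{lem:g} now gives both claims.
\end{pf}

\begin{rem}
The matrix $Z_i$ depends only on the $i$th LMI in \eqref{eq:final}. The controller is therefore recovered from $T$ mutually independent positive definite linear systems and one block triangular system. The reconstruction of \citet{yan2025} instead solves $T$ LMIs one after another.
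\end{rem}

\begin{rem}\label{rem:band}
Lemma~\ref{lem:K} is new in its proof, not in its solvability criterion, which is a special case of \citep[Theorem~2]{scherer1995}. That result allows more general $L$ and $R$, whereas we exploit the identity blocks present in the DRRO problem. After replacing the coordinate $v$ by $\eta$ and reordering, the criterion also becomes a case of the completion theorems for band and chordal patterns \citep{dym1981,grone1984}, and it is closely related to the distance formula of \citet{arveson1975}. In this picture, \eqref{eq:gain} gives the maximum determinant completion. Indeed, by \eqref{eq:agree}, the diagonal blocks of $W^\top P_{K'}W$ are the same for all $K'\in\Kcal$, and the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. None of these results enters the proofs above.
\end{rem}

\section{NUMERICAL EXAMPLE}

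We illustrate \eqref{eq:gain} on an instance that can be checked by hand. Let $A=B=H=1$, $T=2$, $J_x=I$, $J_u=I$ and $\Lambda=I$, so that
\[
CG=\begin{pmatrix}1&0&0\\1&1&0\end{pmatrix},\quad
D=\begin{pmatrix}3&1\\1&2\end{pmatrix},\quad
K^\star=-\frac15\begin{pmatrix}3&3&1\\1&1&2\end{pmatrix}.
\]
Choose $\gamma=4$ and $X=8I$. For $z=\col(a,\xi,p)$ with $\xi=\col(w,v)$, the matrix $P=Q(4,8I,0)$ has the quadratic form
\[
z^\top Pz=8\|a+\xi/2\|^2+2\|\xi\|^2-2p^\top K^\star w+p^\top D^{-1}p.
\]
This is positive definite on $\Vcal_1$, where $p=0$. Minimising over $(a,\xi)$ leaves $\frac{11}{100}p_1^2$ on $\Vcal_2$ and $\frac1{250}(68p_1^2-138p_1p_2+127p_2^2)$ on $\Vcal_3$. Both are positive definite, so $(4,8I)$ is feasible for \eqref{eq:final}. The vectors $Z_1$ and $Z_2$ have $a=-\xi/2$ and, respectively,
\begin{align*}
\xi&=\tfrac12\col(1,0,0,1,0),& p&=0,\\
\xi&=\tfrac1{22}\col(19,38,9,-19,11),& p&=\tfrac1{22}\col(-90,0).
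\end{align*}
We obtain
\[
RZ=\begin{pmatrix}1&0\\ \frac12&\frac{34}{11}\end{pmatrix},\quad
LPZ=\begin{pmatrix}\frac3{10}&0\\ \frac1{10}&\frac32\end{pmatrix},\quad
K=\begin{pmatrix}-\frac3{10}&0\\ \frac{97}{680}&-\frac{33}{68}\end{pmatrix}.
\]
As an independent check, $Q(4,8I,K)\succ0$ is equivalent to $E(K)^\top DE(K)\prec2I$, and the largest eigenvalue of the left-hand side is approximately $1.56$.

\section{CONCLUSION}

We have given a self-contained proof that the controller can be eliminated from the finite-horizon DRRO design SDP without changing its optimal value. One formula and one congruence transformation replace the Projection Lemma and its triangular extension. The same formula turns any $\epsilon$-optimal point of the reduced SDP into an $\epsilon$-optimal point of the original one.

\end{document}
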